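# CAPPED OPTIMISM AND EXACT REGRET IN STRATEGIC POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit a two-class information design game in which a sender learns whom to inform from noisy aggregate loads. Anonymous (2026) proved that one private signaling policy attains the Kullback–Leibler (KL) regret lower bound at every population. That proof uses a pilot phase, a grid of sequential tests, and a separate stopping rule. We prove the same theorem with a one-line index rule. The rule adds a vanishing offset to two upper confidence bounds and caps one of them. Its analysis applies a single counting inequality twice, with no peeling, maximal inequality, or stopping-time estimate. The matching lower bound follows from Jensen's inequality. Where the logarithmic coefficient is zero, the regret of our policy tends to zero as the horizon grows.

## 1 INTRODUCTION

Consider a platform that can reveal the state of a service to either of two user groups. The better choice depends on the groups' unknown compositions, and the platform measures only total usage. Informing one group teaches the platform about that group alone. How often must it inform the group that appears less valuable?

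Anonymous (2026), henceforth the source paper, answers this question in a canonical game. Public signals incur linear regret on a fixed pair of populations. In contrast, one private policy has regret $C_{\mathrm{LB}}(p)\log T+o(\log T)$ at every population $p$, where $C_{\mathrm{LB}}$ is the value of a KL allocation program. This matching result, Theorem 4 there, is the main theorem behind the separation. Its six-step proof coordinates five tuning sequences and controls pilot errors, wrong commitments, and both tails of a stopping time.

The private experiments form a two-armed Gaussian bandit, but the usual bandit theorems do not give the result. The second experiment is never worth more than $1/5$. Once the first is worth at least $1/5$, the coefficient drops to zero, and this includes the case of equality. We handle all populations together by keeping the optimal experiment's index above its exact value, with failure probability $o(1/T)$. We make three contributions.

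1. **A short proof of the matching theorem.** One index rule and one counting inequality replace the batched construction (Theorem 2). We derive the equilibrium and the coefficient directly and assume no result of the source paper.
2. **Finite-horizon and vanishing regret.** Proposition 1 gives regret at most $C_{\mathrm{LB}}(p)\log T+O(\sqrt{\log T})$. In the zero-coefficient region it gives $O((\log T)^{-1/2})$, compared with the earlier $O((\log T)^{2/3})$.
3. **Optimality without solving the allocation program.** A cycle of three inequalities evaluates $C_{\mathrm{LB}}$ and the policy's regret at once. It uses the general lower bound (Theorem 1), which we also prove.

## 2 RELATED WORK

Logarithmic lower bounds originate with Lai & Robbins (1985), and their allocation form appears in Graves & Lai (1997) and Combes et al. (2017). Our proof follows this change-of-measure approach. Using the fraction of plays as the test statistic comes from Garivier et al. (2019). The Jensen step is the easy direction of the Donsker–Varadhan formula. The passage to a limiting allocation follows the source paper.

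Upper confidence bound (UCB) rules attain the unstructured Gaussian constant (Lai, 1987; Katehakis & Robbins, 1995). The textbook proof compares indices with a level slightly below the best mean (Lattimore & Szepesvári, 2020, Chapter 8). When the best mean equals the rival's ceiling, that level is below the ceiling, so the comparison does not rule out exploration.

The closest analysis is that of Ren & Zhang (2024). Our counting inequality (C.1) appears there, for both the suboptimal arm and a boundary with drift. Their index has no offset. They therefore also integrate over the minimum of the optimal arm's index and prove a Brownian boundary-crossing bound of order $(\log T)^{3/2}/T$. Putting the drift into the index removes both steps and gives the $o(1/T)$ failure probability that we use at the ceiling. The price is a larger second-order term. Garivier et al. (2016) use a vanishing slack inside a decision rule for known gaps.

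Truncating indices at known bounds on the means appears in Zhang & Bareinboim (2017) and Sharma et al. (2020). Lattimore & Munos (2014) obtain bounded regret when approximate knowledge of the best mean determines the best arm. That condition fails at the ceiling here.

The source paper's matching policy resembles double explore-then-commit (Jin et al., 2021). Its Corollary 3 already converts loads into value observations, as we do in (3), and applies an uncapped UCB rule to get logarithmic regret without the sharp constant.

## 3 INFORMATION DESIGN WITH AN UNKNOWN POPULATION

A sender selects experiments from a finite library $\Gamma$ for $T$ rounds. At population $p$, experiment $\gamma$ has an unobserved finite value $V_p(\gamma)$ and produces a fresh observation with law $\mathsf K_p^\gamma$. A policy may use the horizon, past observations, and internal randomness, but not $p$.

Let $\Gamma^\star(p)$ be the set of optimal experiments, $\Delta_p(\gamma)$ the gap to the optimal value, and $N_\gamma$ the number of plays of $\gamma$. The regret is

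$$R_p(T)=\sum_{\gamma\in\Gamma}\Delta_p(\gamma)\,\mathbb E_pN_\gamma .$$

A family of policies indexed by $T$ is *uniformly efficient* if $R_q(T)=o(T^a)$ for every population $q$ and every $a>0$.

## 4 LEARNING COMPLEXITY: THE KL LOWER BOUND

Write $D_\gamma(p,q)=D_{\mathrm{KL}}(\mathsf K_p^\gamma\|\mathsf K_q^\gamma)$ and $\mathrm{Alt}(p)=\{q:\Gamma^\star(q)\cap\Gamma^\star(p)=\varnothing\}$. With the convention $\infty\cdot0=0$, define

$$C_{\mathrm{LB}}(p)=\inf_{z\in[0,\infty]^\Gamma}\Big\{\sum_\gamma z_\gamma\Delta_p(\gamma):\ \sum_\gamma z_\gamma D_\gamma(p,q)\ge1\ \ \forall q\in\mathrm{Alt}(p)\Big\}.\tag{1}$$

**Theorem 1** (Regret lower bound; Theorem 3 of the source paper). *Suppose $D_\gamma(p,q)<\infty$ for all $\gamma\in\Gamma$ and $q\in\mathrm{Alt}(p)$. Every uniformly efficient family satisfies*

$$\liminf_{T\to\infty}\frac{R_p(T)}{\log T}\ge C_{\mathrm{LB}}(p).$$

The proof is in Appendix A.

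## 5 CANONICAL GAME: A CAPPED INDEX AND ITS REGRET

There are two classes of nonatomic receivers, each of mass $1/2$. A receiver has sensitivity $s\in\{1,2\}$, and $p=(x,y)\in[0,1]^2$ lists the fractions with $s=2$ in the two classes. The state $\omega$ is uniform on $\{-1,+1\}$. Receivers know $p$ and choose $a\ge0$ to maximize the conditional expectation, given their message, of

$$a(20+s\omega)-a^2/2-8aL,$$

where $L$ is the population's mean action.

The experiments $N,F,P_1,P_2$ reveal $\omega$ to nobody, everybody, class 1, and class 2, respectively. After choosing an experiment, the sender sees $\omega$ and $Z=L+\epsilon$. Here $\epsilon\sim\mathcal N(0,\tau^2)$ with $\tau>0$ known, and all states and noises are independent. If $A_g$ is the mean action in class $g$, the sender's value is

$$V_p(\gamma)=\mathbb E[\omega(A_1+A_2/2)]-c_\gamma,\qquad (c_N,c_F,c_{P_1},c_{P_2})=(1/4,\,1/2,\,3/20,\,0).$$

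Appendix B shows that the unique equilibrium has $L=L_0+\lambda_\gamma\omega$, where $L_0=20/9$ and

$$\begin{array}{c|cccc}\gamma&N&F&P_1&P_2\\\hline
\lambda_\gamma&0&\frac{2+x+y}{18}&\frac{1+x}{10}&\frac{1+y}{10}\\[2pt]
V_p(\gamma)&-\frac14&\frac{2x-y-2}{6}&\mu_1:=\frac{1+4x}{20}&\mu_2:=\frac{1+y}{10}\end{array}\tag{2}$$

Thus $(\mu_1,\mu_2)$ ranges over $[1/20,1/4]\times[1/10,1/5]$, while both public experiments have nonpositive value. Set $d=2x-y-1/2$, so that $\mu_1-\mu_2=d/10$, and let $\Delta=|d|/10$. When $\Delta>0$, write $P_i$ for the optimal experiment and $P_j$ for the other private one. Note that $\mu_1\ge1/5$ exactly when $x\ge3/4$, and that this forces $d\ge0$.

On a play of $P_1$ or $P_2$, respectively, the sender computes

$$Y_1=2\omega(Z-L_0)-3/20,\qquad Y_2=\omega(Z-L_0).\tag{3}$$

Since $\omega\epsilon\sim\mathcal N(0,\tau^2)$, we have $Y_k\sim\mathcal N(\mu_k,\sigma_k^2)$ with $\sigma_1=2\tau$ and $\sigma_2=\tau$.

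**The policy.** If $T=1$, play $P_1$. For $T\ge2$, let $\bar Y_{k,n}$ be the mean of the first $n$ observations of $Y_k$, and define

$$b=\sqrt{2\log T},\qquad U_k(0)=+\infty,\qquad U_k(n)=\bar Y_{k,n}+\sigma_k\Big(\frac b{\sqrt n}+\frac1b\Big).$$

When the current play counts are $n_1,n_2$,

$$\boxed{\text{play }P_1\text{ if }U_1(n_1)\ge\min\{U_2(n_2),\,1/5\},\text{ and play }P_2\text{ otherwise.}}\tag{4}$$

The offset $1/b$ lets a union bound control all sample sizes. The cap $1/5$ prevents exploration of $P_2$ when it cannot be better.

**Proposition 1** (Finite-horizon regret). *Let $T\ge2$. Policy (4) has zero regret if $\Delta=0$. If $\Delta>0$, then*

$$R_p(T)\le\frac\Delta b\qquad\text{whenever }x\ge3/4,\tag{5}$$

$$R_p(T)\le\Delta\left(1+\frac1b+\frac{b^2+1}{(\Delta/\sigma_j-1/b)^2}\right)\qquad\text{whenever }b>\sigma_j/\Delta.\tag{6}$$

**Theorem 2** (Asymptotic optimality; Theorem 4 and Corollary 2 of the source paper). *Policy (4) does not depend on $p$, plays only $P_1,P_2$, and observes only $(\omega,Z)$. It is uniformly efficient on $[0,1]^2$. At every fixed $p\in[0,1]^2$,*

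$$R_p(T)=C_{\mathrm{LB}}(p)\log T+o(\log T),\qquad
C_{\mathrm{LB}}(p)=\begin{cases}20\tau^2/d,&d>0,\ x<3/4,\\ 80\tau^2/|d|,&d<0,\\ 0,&d=0\text{ or }x\ge3/4.\end{cases}\tag{7}$$

Appendix C contains the two proofs.

This recovers the source paper's separation of architectures. By (2), the populations $q^+=(.8,.4)$ and $q^-=(.5,.7)$ have the same observation laws under $N$ and $F$. By induction on rounds, a public policy has the same history law at both. The difference $V(F)-V(N)=d/6$ is $7/60$ at $q^+$ and $-1/30$ at $q^-$. Hence the two regrets against the best public experiment sum to at least $T/30$. Policy (4) has regret tending to zero at $q^+$ and regret $(400\tau^2+o(1))\log T$ at $q^-$.

## 6 DISCUSSION

The policy never tests which region contains the population. The inequality $U_i\ge\mu_i$ limits exploration when $x<3/4$ and excludes it when $x\ge3/4$. The endpoint $x=3/4$ therefore needs no separate argument. The factor of four between the positive coefficients is the variance ratio $\sigma_1^2/\sigma_2^2$.

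The bound (6) can also be evaluated directly. Take $\tau=.05$ and $T=10^{100}$, with populations $(.7,.1)$ and $(.1,.7)$. Then (6) bounds $R_p(T)/(C_{\mathrm{LB}}(p)\log T)$ by $1.07$ and $1.11$. The source paper reports simulated ratios of $1.187$ and $1.177$ for its batched policy.

Like that policy, ours uses $T$ and $\tau$. The vanishing bound (5) concerns a family of policies, one for each horizon. We do not revisit the source paper's identifiability, perturbation, or local minimax results.

## REFERENCES

Anonymous. Information architecture and decision learnability in strategic populations. Under review at ICLR 2027, 2026.

R. Combes, S. Magureanu, and A. Proutière. Minimal exploration in structured stochastic bandits. In *Advances in Neural Information Processing Systems*, 2017.

A. Garivier, E. Kaufmann, and T. Lattimore. On explore-then-commit strategies. In *Advances in Neural Information Processing Systems*, 2016. arXiv:1605.08988.

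A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3):715–743, 1997.

T. Jin, P. Xu, X. Xiao, and Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. In *Conference on Learning Theory*, 2021. arXiv:2002.09174.

M. N. Katehakis and H. Robbins. Sequential choice from several populations. *Proceedings of the National Academy of Sciences*, 92(19):8584–8585, 1995.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *The Annals of Statistics*, 15(3):1091–1114, 1987.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

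T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. In *Advances in Neural Information Processing Systems*, 2014. arXiv:1411.2919.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Ren and C.-H. Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, 2024.

N. Sharma, S. Basu, K. Shanmugam, and S. Shakkottai. Bandits with mean bounds. arXiv:2002.08405, 2020.

J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandits: A causal approach. In *International Joint Conference on Artificial Intelligence*, 2017.

## A PROOF OF THEOREM 1

Fix $q\in\mathrm{Alt}(p)$, and let $M$ count the plays in $\Gamma^\star(p)$. These plays are suboptimal at $q$, and all others are suboptimal at $p$. Since $\Gamma$ is finite, uniform efficiency gives

$$\mathbb E_pM/T\to1,\qquad\log(1+\mathbb E_qM)=o(\log T).$$

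Let $\Lambda=\log(d\mathbb P_p/d\mathbb P_q)$ be the log-likelihood ratio of the history. The policy's selection probabilities cancel, so $\Lambda$ is the sum of the one-round log-likelihood ratios. Conditioning on each selected experiment gives $\mathbb E_p\Lambda=\sum_\gamma\mathbb E_p[N_\gamma]D_\gamma(p,q)$.

Jensen's inequality, a change of measure, and the convexity bound $T^u\le1+uT$ for $u\in[0,1]$ give

$$\frac{\mathbb E_pM}{T}\log T-\mathbb E_p\Lambda\le\log\mathbb E_p\big[T^{M/T}e^{-\Lambda}\big]\le\log\mathbb E_q\big[T^{M/T}\big]\le\log(1+\mathbb E_qM).$$

Therefore

$$\sum_\gamma\frac{\mathbb E_pN_\gamma}{\log T}\,D_\gamma(p,q)\ge1-o(1).\tag{A.1}$$

Choose horizons along which $R_p(T)/\log T$ tends to its lower limit and each $\mathbb E_pN_\gamma/\log T$ tends to some $z_\gamma\in[0,\infty]$. This choice does not involve $q$. The divergences are finite, so (A.1) makes $z$ feasible in (1). Its cost equals the lower limit. ∎

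## B CANONICAL DERIVATIONS

By strict concavity, a receiver with message $m$ plays

$$a=\big[20+s\,\mathbb E(\omega\mid m)-8\,\mathbb E(L\mid m)\big]_+ .$$

**Uniqueness.** Take two equilibria with loads $L,L'$ and actions $a,a'$. For each receiver, $a-a'$ is a function of $m$, and $(a-a')\,\mathbb E(L-L'\mid m)\le0$. Taking expectations and averaging over receivers gives $\mathbb E(L-L')^2\le0$. So the loads agree, and hence so do the actions.

**Existence.** Let $I\subseteq\{1,2\}$ be the set of informed classes. Put

$$S_1=1+x,\qquad S_2=1+y,\qquad\lambda=\frac{\sum_{g\in I}S_g}{2+8|I|}\in[0,2/9].$$

Against $L=L_0+\lambda\omega$, uninformed receivers play $20-8L_0=L_0$. Informed receivers play $L_0+(s-8\lambda)\omega$, which is positive because $|s-8\lambda|\le2<L_0$. These actions average to $L$, since $\frac12\sum_{g\in I}(S_g-8\lambda)=\lambda$.

**Values and divergences.** We have $\mathbb E[\omega A_g]=S_g-8\lambda$ for $g\in I$, and $\mathbb E[\omega A_g]=0$ otherwise. Substitution gives (2). Conditionally on $\omega$, the observation $Z$ is Gaussian with mean $L_0+\lambda_\gamma\omega$, so

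$$D_\gamma(p,q)=\frac{(\lambda_\gamma(p)-\lambda_\gamma(q))^2}{2\tau^2}<\infty.\tag{B.1}$$

## C ASYMPTOTIC OPTIMALITY OF THE CAPPED INDEX

### C.1 Proof of Proposition 1

If $\Delta=0$, both private experiments are optimal. Assume $\Delta>0$. Each round has a fresh state and noise, so we may draw an infinite i.i.d. sequence of each $Y_k$ in advance and reveal its next term whenever $P_k$ is played. For each fixed $n$, the variable $\sqrt n(\bar Y_{k,n}-\mu_k)/\sigma_k$ is standard normal.

Let $G$ be standard normal, with density $\varphi$. For $u\in\mathbb R$ and $v>0$, at most $(G+u)_+^2/v^2$ integers $n\ge1$ satisfy $G+u\ge v\sqrt n$. Taking expectations,

$$\sum_{n\ge1}\Pr(G+u\ge v\sqrt n)\le\frac{\mathbb E(G+u)_+^2}{v^2}.\tag{C.1}$$

**Step 1: the optimal index stays above its value.** Let $E$ be the event that $U_i(n)\ge\mu_i$ for all $n\ge0$. By symmetry of $G$, we have $\Pr(U_i(n)<\mu_i)=\Pr(G-b\ge\sqrt n/b)$ for $n\ge1$. A union bound and (C.1) give

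$$\Pr(E^c)\le b^2\int_0^\infty w^2\varphi(b+w)\,dw\le b^2\varphi(b)\int_0^\infty w^2e^{-bw}\,dw=\frac{2\varphi(b)}b\le\frac1{bT},$$

because $\varphi(b)=1/(\sqrt{2\pi}\,T)$. Thus $E^c$ contributes at most $\Delta/b$ to the regret.

If $x\ge3/4$, then $i=1$, and on $E$ we always have $U_1\ge\mu_1\ge1/5$. Rule (4) then never plays $P_2$. This proves (5).

**Step 2: the other index is rarely that large.** On $E$, a play of $P_j$ requires $U_j(n_j)\ge\mu_i$. Indeed, if $j=2$ it requires $U_2>U_1\ge\mu_1$, and if $j=1$ it requires $U_1\ge\min\{U_2,1/5\}\ge\mu_2$.

Each play of $P_j$ occurs at a different count $n_j\ge0$. For $v=\Delta/\sigma_j-1/b>0$, inequality (C.1) therefore gives

$$\mathbb E[N_{P_j}\mathbf 1_E]\le1+\sum_{n\ge1}\Pr\big(U_j(n)\ge\mu_i\big)=1+\sum_{n\ge1}\Pr(G+b\ge v\sqrt n)\le1+\frac{b^2+1}{v^2}.$$

Multiplying by $\Delta$ and adding the contribution of $E^c$ proves (6). ∎

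### C.2 Proof of Theorem 2

Let $c(p)=2\sigma_j^2/\Delta$ if $\Delta>0$ and $x<3/4$, and let $c(p)=0$ otherwise. This is the case formula in (7). Since $b^2=2\log T$, Proposition 1 gives $R_p(T)\le c(p)\log T+O(\sqrt{\log T})$ at every fixed $p$. In particular, the policy is uniformly efficient. We claim that

$$\limsup_{T\to\infty}\frac{R_p(T)}{\log T}\le c(p)\le C_{\mathrm{LB}}(p)\le\liminf_{T\to\infty}\frac{R_p(T)}{\log T}.\tag{C.2}$$

The first inequality was just shown, and the last is Theorem 1. The middle one is trivial if $c(p)=0$, so suppose $c(p)>0$.

Then $\mu_i$ lies strictly below the largest possible value of $\mu_j$. If $i=1$, this is $\mu_1<1/5$, and if $i=2$, it is $\mu_2\le1/5<1/4$. For small $h>0$, we can therefore change only the composition of class $j$ to obtain a population $q$ with $\mu_j(q)=\mu_i+h$. Its unique optimum is $P_j$, so $q\in\mathrm{Alt}(p)$. By (2) and (B.1), the divergences at $(p,q)$ are

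$$D_{P_i}=D_N=0,\qquad D_F=(5/9)^2D_{P_j}\le D_{P_j}=\frac{(\Delta+h)^2}{2\sigma_j^2}.$$

Every feasible $z$ in (1) thus satisfies $\sum_{\gamma\ne P_i}z_\gamma\ge2\sigma_j^2/(\Delta+h)^2$. Every $\gamma\ne P_i$ has gap at least $\Delta$, because the public values are at most $0<\mu_j$. Hence

$$C_{\mathrm{LB}}(p)\ge\frac{2\sigma_j^2\Delta}{(\Delta+h)^2}.$$

Letting $h\downarrow0$ proves the middle inequality. All four quantities in (C.2) are therefore equal, which is (7). ∎
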